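# The Price of One Ranking for AUC, MAP, MRR and NDCG

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Must a search system give up one ranking criterion to gain another? Chakrabarti, Khanna, Sawant and Bhattacharyya asked this about AUC, MAP, MRR and NDCG. We answer it for binary relevance, criteria without cutoffs, and arbitrarily dependent labels. Suppose every query has at least $m$ relevant documents, making up at most a fraction $\delta\le 1/2$ of the corpus. Then the least additive regret that one ranking can guarantee on all four criteria is
$$\Theta\Big(\frac{\ln\ln m}{\ln m}+\sqrt\delta\Big).$$
The leading constant is 1 when $\delta\le1/\ln^2m$. The upper bound comes from a linear-time merge of any four rankers and holds on each query. The lower bound holds even for randomized rankers that know the label distribution. For large $m$, small $\delta$ and small tolerances, we also determine the whole four-way trade-off up to constant factors. It consists of three inequalities, each involving MAP. No itemwise scoring function can replace the merge in general. Finally, for deterministic fusion of $L$ lists under arbitrary monotone criteria, conflicts between pairs determine the joint conflict up to a factor $2(L-1)$.

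**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning; H.3.3 [Information Storage and Retrieval]: Information Search and Retrieval.
**General Terms:** Algorithms, Theory.
**Keywords:** Multicriteria ranking, Rank fusion, Non-decomposable loss functions.

## 1. INTRODUCTION

A search engine shows one list and is judged in several ways. Chakrabarti *et al.* [1] therefore proposed SVMcombo, which trains a single model on several ranking losses. In their Section 3.7 they asked whether AUC, MAP, MRR and NDCG are related closely enough for a common model to serve them all, or whether some accuracy must be sacrificed.

The question is hard because the criteria can want opposite things. When relevance labels are correlated, MRR rewards documents that cover different readings of the query, while MAP rewards documents that are relevant together. We show that the criteria can nevertheless share one list, because they are sensitive to different parts of it, and we determine what the sharing costs.

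### 1.1 Existing results

Earlier work falls into four groups.

**Optimal rankings for one criterion.** With independent labels, sorting by probability of relevance is the classical prescription [2]. It can fail under dependence [2, 3]. AUC and NDCG are then optimized by sorting suitably weighted marginals [4, 5], while average precision has no calibrated convex surrogate on scores [6].

**Regret transfer.** Pu *et al.* [7] bound the regret on one criterion by the regret on another, in a model with independently drawn items. Such bounds concern *every* ranker that is good for the first criterion. We ask whether *some* ranker is good for all of them.

**Multi-objective ranking.** Devanur and Gopi [8] and Lukasik *et al.* [9] balance objectives that come from different gains or label sources. We have one set of labels and different criteria.

**Fusion.** Interleaving result lists is an old technique [10], and rules such as [11, 12] are widely used. We know of no earlier analysis giving the optimal guarantee across these four criteria.

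We borrow three ideas. Stein and Wein [13] serve two scheduling objectives by truncating one schedule and appending another. Wang *et al.* [14] showed how insensitive the logarithmic discount is on long lists. Section 3.4 uses the earliest-deadline rule [15].

### 1.2 Our contributions

We first give Merge (Section 3.2), which combines one specialist ranker per criterion. It needs no labels, scores or training. On every query with between $m$ and $\delta n$ relevant documents out of $n$, its four losses against the specialists add up to at most $(\ln\ln m+O(1))/\ln m+4\sqrt\delta$.

Our main result shows that this is optimal among all rankers and describes the whole trade-off (Section 4.4). Up to constant factors, small regrets $\epsilon_{\rm RR},\epsilon_{\rm AP},\epsilon_{\rm NDCG},\epsilon_{\rm AUC}$ can always be achieved together exactly when three inequalities hold. They set MAP against each of the other criteria in turn. There are no further obstructions.

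This supports the objective behind SVMcombo. A ranking that maximizes the sum of the four criteria attains the optimal order of regret. A ranking that maximizes MAP alone can have NDCG regret $1-o(1)$. However, the linear model of [1] is too weak to deliver the guarantee, as is any function that scores documents one at a time (Section 4.5).

Section 3.4 goes beyond these four criteria and reduces deterministic fusion for any finite monotone family to the case of two lists.

## 2. BACKGROUND

### 2.1 Ranking evaluation criteria

A query has $n$ documents, of which a set $G$ of $M=n^+$ are good and the rest are bad. A ranking puts the good ones at ranks $r_1<\dots<r_M$, counted from one. The criteria are
$$\mathrm{RR}=\frac1{r_1},\qquad \mathrm{AP}=\frac1M\sum_i\frac i{r_i},$$
$$\mathrm{NDCG}=\frac{\sum_iD(r_i)}{Z(M)},\qquad \mathrm{AUC}=1-\frac{\sum_i(r_i-i)}{M(n-M)}.$$
Here $D(r)=1/\ell(r)$, $\ell(r)=\ln(1+r)$ and $Z(M)=\sum_{r\le M}D(r)$. This is the customary discount; the one in [1] is shifted by one rank. MRR and MAP are the means of RR and AP.

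Let $S_k$ be the top $k$ documents, with $S_k$ the whole corpus for $k\ge n$. Let $c_k=|G\cap S_k|$ and $w_k=1/(k(k+1))$. Since $1/r=\sum_{k\ge r}w_k$,
$$\mathrm{AP}=\sum_{k\ge1}w_k\,\frac{c_k(c_k+1)}{2M}.\tag{1}$$

We write $H_k$ for the harmonic numbers and $h(x)=x\ln(1+1/x)$, with $h(0)=0$. The function $h$ is increasing, concave and at most 1. All implied constants are absolute.

### 2.2 Instances and regret

An *instance* is a corpus size $n$ and a distribution of $G$. It represents the uncertainty that remains after the system has seen the query and all features. For $m\ge3$ and $0<\delta\le1/2$, it is an *$(m,\delta)$-instance* if $m\le|G|\le\delta n$ always holds.

For a ranking $\pi$, possibly random but independent of $G$, the regret on criterion $X$ is
$$\mathrm{reg}_X(\pi)=\max_\sigma\mathbb E\,X(\sigma)-\mathbb E\,X(\pi).$$
Four tolerances $\epsilon_X$ are *achievable* if every $(m,\delta)$-instance has a $\pi$ with $\mathrm{reg}_X(\pi)\le\epsilon_X$ for all four criteria. We define $\mathrm{Price}(m,\delta)$ as the infimum of the $\epsilon$ for which $(\epsilon,\epsilon,\epsilon,\epsilon)$ is achievable. It is nonincreasing in $m$ and nondecreasing in $\delta$.

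## 3. ALGORITHMS AND ANALYSIS

### 3.1 What a delay costs NDCG

**Fact 3.1.** *Let $M\ge2$.*

*(i) $0\le Z(M)-MD(M)=O(M/\ell(M)^2)$.*

*(ii) Let $a\ge1$. Suppose each good document of rank $r$ in $\sigma$ has rank at most $a\max\{r,M\}$ in $\pi$. Then*
$$\mathrm{NDCG}(\sigma)-\mathrm{NDCG}(\pi)\le\frac{\ln a}{\ln M+\ln a}+O\Big(\frac1{\ln M}\Big).$$

*Proof.* In $\sum_{r\le M}(D(r)-D(M))$, the terms with $r\le\sqrt M$ total $O(\sqrt M)$. Each other term is at most $2\ln(M/r)/\ell(M)^2$, and $\sum_{r\le M}\ln(M/r)\le M$. This gives (i).

For (ii), first replace every rank $r$ by $\bar r=\max\{r,M\}$. By (i), this costs $O(1/\ln M)$ after normalization. Next, $\ell(a\bar r)\le\ell(\bar r)+\ln a$, so
$$D(\bar r)-D(a\bar r)\le\frac1{\ell(\bar r)}-\frac1{\ell(\bar r)+\ln a}\le D(M)\,\frac{\ln a}{\ell(M)+\ln a}.$$
Sum over the good documents and divide by $Z(M)\ge MD(M)$. □

### 3.2 New algorithm Merge

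Merge (Figure 1) gives the first few slots to the MRR specialist. The MAP specialist gets most of the slots up to a small fraction of the corpus, and the AUC specialist gets most of the rest. The NDCG specialist receives a thin share throughout. With one pointer per list, the running time is $O(n)$.

```
inputs: rankings σ_RR, σ_AP, σ_NDCG, σ_AUC;
        integers K ≥ 0, b ≥ 2; real 0 < η ≤ 1
for t = 1, ..., n do
    if t ≤ K then X ← RR
    else if b divides t − K then X ← NDCG
    else if t ≤ ηn then X ← AP
    else X ← AUC
    output the first document of σ_X not yet output
```
**Figure 1: Merge pseudocode for one query.**

**Theorem 3.2.** *Let $\pi$ be the output of Merge on any four rankings. For every good set with $\max\{K,2\}\le M\le\min\{\eta,1/2\}\,n$,*
$$\begin{aligned}
\mathrm{RR}(\sigma_{\rm RR})-\mathrm{RR}(\pi)&\le1/(K+1),\\
\mathrm{AP}(\sigma_{\rm AP})-\mathrm{AP}(\pi)&\le h(K/M)+1/b+2M/(\eta n),\\
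\mathrm{NDCG}(\sigma_{\rm NDCG})-\mathrm{NDCG}(\pi)&\le\frac{\ln b}{\ln M+\ln b}+O(1/\ln M),\\
\mathrm{AUC}(\sigma_{\rm AUC})-\mathrm{AUC}(\pi)&\le2\eta+2/b.
\end{aligned}$$
*If $\eta=1$, the term $2M/(\eta n)$ can be dropped.*

*Proof.* Once a list has had $r$ slots, its first $r$ documents have all been output.

**RR.** The rankings $\pi$ and $\sigma_{\rm RR}$ agree on the first $K$ ranks. If these contain no good document, then $\mathrm{RR}(\sigma_{\rm RR})\le1/(K+1)$.

**AP.** Put $p(r)=(r+K)b/(b-1)$. If $p(r)\le\eta n$, the AP list has had $r$ slots by position $p(r)$. Let $r_i\ge i$ be the ranks of the good documents in $\sigma_{\rm AP}$, and note that
$$\frac i{r_i}\le\frac K{i+K}+\frac i{r_i+K}.$$
If $p(r_i)\le\eta n$, the $i$th good document of $\pi$ has rank at most $p(r_i)$. The $i$th term of AP then drops by at most $K/(i+K)+1/b$. When $\eta=1$ this holds for every $i$, because no rank exceeds $n$.

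Otherwise $r_i+K>\eta n/2$, and the entire term is at most $K/(i+K)+2i/(\eta n)$. Average over $i$, using $\frac1M\sum_iK/(i+K)\le h(K/M)$.

**NDCG.** The document of rank $r$ in $\sigma_{\rm NDCG}$ has rank at most $K+br\le(b+1)\max\{r,M\}$ in $\pi$. Apply Fact 3.1.

**AUC.** At most $\eta n+n/b$ slots go to other lists, so no document of $\sigma_{\rm AUC}$ moves down by more than that. Divide by $n-M\ge n/2$. □

Take $K=\lceil\sqrt m\,\rceil$, $b=\lceil\ln m\rceil$ and $\eta=\sqrt\delta$. Whenever $m\le M\le\delta n$, the four losses sum to at most
$$\frac{\ln\ln m+O(1)}{\ln m}+4\sqrt\delta.\tag{2}$$
The specialists are arbitrary. In particular, any learning guarantees for four separately trained models pass to the merged ranker, with extra loss (2) and no extra data.

### 3.3 A cheaper tail

The term $2/b$ in the AUC bound can be avoided when the AUC specialist is optimal. Let Merge′ be the variant that gives *every* slot $t>\eta n$ to $\sigma_{\rm AUC}$.

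**Fact 3.3.** *Consider an $(m,\delta)$-instance, with $K\le m$, $\eta\ge\delta$, and $\sigma_{\rm AUC}$ maximizing expected AUC. Then Merge′ obeys the RR and AP bounds of Theorem 3.2 and loses at most $2\eta$ in AUC. Its expected NDCG is at most $2/\ln m$ below that of Merge.*

*Proof.* The first three claims follow from the proof above. For a document $d$, define
$$u_d=\mathbb E\,\frac{\mathbf 1[d\in G]}{Z(M)},\qquad v_d=\mathbb E\,\frac{\mathbf 1[d\in G]}{M(n-M)}.$$
Expected AUC equals a constant minus $\sum_dv_d\,\mathrm{rank}(d)$, so $\sigma_{\rm AUC}$ sorts by nonincreasing $v_d$. Also $\sum_dv_d\le2/n$, and $Z(M)\ge M/\ell(M)$ gives $u_d\le\ell(\delta n)\,nv_d$.

Up to a constant, expected NDCG is $\sum_{t<n}(D(t)-D(t+1))\sum_{d\in S_t}u_d$. The two algorithms have the same prefixes for $t\le\eta n$.

For $t>\eta n$, let $d_{t+1}$ be the document that Merge′ outputs at slot $t+1$. The prefix of Merge contains at most $t$ documents missing from that of Merge′, and each has $v_d\le v_{d_{t+1}}$. Moreover $t(D(t)-D(t+1))\le1/\ell(t)^2\le1/\ell(\delta n)^2$. So the difference in expected NDCG is at most
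$$\frac n{\ell(\delta n)}\sum_tv_{d_{t+1}}\le\frac2{\ln m}.\qquad\square$$

### 3.4 Arbitrary criteria: conflicts are pairwise

In this subsection the corpus is infinite. A list is a sequence of distinct documents, and an absent document has rank $\infty$. A *monotone criterion* is any $[0,1]$-valued function of the sorted ranks of the finitely many good documents that is nonincreasing in each rank. This includes RR, AP and NDCG with or without cutoffs, and their restrictions to $n^+\ge m$.

A *fusion rule* deterministically builds a list from the documents of its input lists, without seeing labels. It *guarantees* $(\epsilon_1,\dots,\epsilon_L)$ for criteria $X_1,\dots,X_L$ if, for all inputs, all good sets and all $l$, its output is at most $\epsilon_l$ below input $l$ on $X_l$.

**Theorem 3.4.** *Suppose that for each pair $l\ne l'$ some rule guarantees $(\epsilon_{ll'},\epsilon_{l'l})$ for the monotone criteria $X_l,X_{l'}$. Then a fixed interleaving of all $L$ lists guarantees $\epsilon_l=2\sum_{l'\ne l}\epsilon_{ll'}$ for every $l$.*

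Conversely, a rule for all $L$ criteria gives one for each pair. So the best common tolerance is within a factor $2(L-1)$ of the worst pairwise one.

*Proof.* For a map $p$ on ranks, injective on its finite values and with $p(\infty)=\infty$, define
$$\mathrm{cost}_l(p)=\sup_A\,[X_l(A)-X_l(p(A))],$$
where $A$ ranges over the possible collections of good ranks. By telescoping, cost is subadditive under composition.

Run the rule for the pair $l,l'$ on two disjoint infinite lists that leave infinitely many documents unlisted. The output positions define maps $p_{ll'}$ and $p_{l'l}$ with disjoint finite values, and $\mathrm{cost}_l(p_{ll'})\le\epsilon_{ll'}$.

*The maps may be taken increasing.* Suppose $i<j$ and $p(i)>p(j)$, and let $\tilde p$ exchange these two values. If $A$ contains $j$ but not $i$, replace $j$ by $i$ to get $A'$. Then $X_l(A')\ge X_l(A)$ and $p(A')=\tilde p(A)$. For every other $A$, $X_l(\tilde p(A))\ge X_l(p(A))$. So the exchange does not increase cost. For any fixed $A$, finitely many exchanges make $p$ agree on $A$ with its sorted version. Hence sorting does not increase cost either.

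The delays $s_{ll'}(r)=p_{ll'}(r)-r$ are now nonnegative and nondecreasing. For any $a,a'\ge1$, the first $a$ items of one list and the first $a'$ of the other cannot all lie before position $a+a'$. Therefore
$$s_{ll'}(a)\ge a'\quad\text{or}\quad s_{l'l}(a')\ge a.\tag{3}$$

*Deadlines.* Let $d_l$ be a composition of the maps $p_{ll'}$, $l'\ne l$, each used twice. Then $\mathrm{cost}_l(d_l)\le\epsilon_l$, and
$$d_l(r)\ge r+2\sum_{l'\ne l}s_{ll'}(r).$$
Give the $r$th item of list $l$ the deadline $d_l(r)$. Output the items with finite deadlines in deadline order, skipping repeats. It remains to show that at most $T$ items have deadline at most $T$, for every $T$.

Let list $l$ have $a_l$ such items, and ignore lists with $a_l=0$. By (3), we can orient every pair so that $l\to l'$ implies $s_{ll'}(a_l)\ge a_{l'}$. Put $\mathrm{out}_l=\sum_{l\to l'}a_{l'}$ and $\mathrm{in}_l=\sum_{l'\to l}a_{l'}$. Since $\sum_la_l(\mathrm{out}_l-\mathrm{in}_l)=0$, some $l$ has $\mathrm{out}_l\ge\mathrm{in}_l$. For that $l$,
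$$T\ge d_l(a_l)\ge a_l+2\,\mathrm{out}_l\ge\sum_{l'}a_{l'}.$$
All deadlines are met, and monotonicity completes the proof. □

## 4. HARD INSTANCES

A ranker that knows the instance need not merge anything, so lower bounds must handle all rankings. We give three constructions. In each we bound the regrets of a fixed ranking by affine functions of one count. The bounds then extend to random rankings by averaging.

### 4.1 MRR against MAP

**Fact 4.1.** *For every $\delta$ and every integer $2\le K\le m/20$, there is an $(m,\delta)$-instance on which $\mathrm{reg}_{\rm RR}\le1/(20K)$ implies $\mathrm{reg}_{\rm AP}\ge h(K/m)/20$.*

*Proof.* The corpus consists of a *cluster* of $m$ documents, $K$ *answers*, and a *pool* of $Q^2$ documents, where $Q\to\infty$. With probability $1/2$, $G$ is the cluster. Otherwise $G$ is a uniformly random answer together with a uniformly random $Q$-subset of the pool.

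In the second case, the reciprocal ranks of the good pool documents sum to at most $H_n/Q=o(1)$ in expectation. So, uniformly over rankings, expected AP is $o(1)$ in that case, and expected RR is within $o(1)$ of the answer's expected reciprocal rank.

Let $\pi$ have $x$ answers in its top $4K$. Compare it with the ranking that shows one cluster document and then all the answers. If $\pi$ does not start with an answer, its sum of reciprocal ranks over the answers is smaller by at least
$$(K-x)\Big(\frac1{K+1}-\frac1{4K}\Big)\ge\frac{K-x}{4K}.$$
Starting with an answer adds at most 1 to this sum, which is worth $1/(2K)\le1/4$, and it loses at least $1/4$ on the cluster. Hence
$$\mathrm{reg}_{\rm RR}\ge\frac{K-\mathbb Ex}{8K^2}-o(1),$$
and the hypothesis forces $\mathbb Ex\ge K/2$.

For $i>4K$, the $i$th cluster document has rank at least $i+x$, so its precision is at most $1-x/(2i)$. Showing the cluster first gives expected AP at least $1/2$. Therefore
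$$\mathrm{reg}_{\rm AP}\ge\frac{\mathbb Ex}{4m}\sum_{4K<i\le m}\frac1i-o(1)\ge\frac K{8m}\ln\frac m{5K}-o(1).$$
Finally, $\ln(y/5)\ge0.45\ln(1+y)$ for $y\ge20$. □

### 4.2 MAP against NDCG

Here MAP needs every scale of the list, while NDCG needs one block near the top.

**Fact 4.2.** *Let $\epsilon$ be below a small absolute constant and put $\lambda=\ln(1/\epsilon)$. For all $m,\delta$, there is an $(m,\delta)$-instance on which $\mathrm{reg}_{\rm AP}\le\epsilon$ implies*
$$\mathrm{reg}_{\rm NDCG}\ge\Big(1-O\Big(\frac{\ln\lambda}\lambda+\frac{\ln\lambda}{\ln m}\Big)\Big)\frac\lambda{\lambda+\ln m}.$$

*Proof.* Set
$$J=\lceil\log_2(1/\epsilon)\rceil+1,\qquad W=J^2,\qquad\nu=8/J,\qquad M^*=2^{J-1}m\ge m/\epsilon.$$
The corpus has a *chain* of documents $1,\dots,M^*$, a *block* of $N=Wm$ further documents, and enough always-bad documents to meet the density bound. With probability $\nu$, $G=\{1,\dots,2^jm\}$ for a uniform $j\in\{0,\dots,J-1\}$. Otherwise $G$ is a uniformly random $m$-subset of the block.

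*Small AP regret keeps the block down.* Let $x_k$ be the number of block documents in the top $k$ of $\pi$. We estimate the expectation of $c_k(c_k+1)/(2M)$ in (1), one case at a time.

If the prefix holds $s$ chain documents, the chain case contributes at most $F(s)$, where $F(s)$ is its contribution for the prefix $\{1,\dots,s\}$. For $s\le M^*$, keep only the smallest $j$ with $2^jm\ge s$ to get
$$F(s)-F(s-1)\ge\frac\nu{2J}\min\{1,s/m\}.$$
For $k\le M^*$, the average of $\min\{1,s/m\}$ over any final segment of $1,\dots,k$ is at least $\frac12\min\{1,k/m\}$. Thus
$$F(k)-F(k-x_k)\ge\frac{2x_k}W\min\{1,k/m\}.$$

In the block case, $c_k\le\min\{k,m\}$ and $\mathbb Ec_k=x_k/W$. So this case contributes at most $(x_k/W)\min\{1,k/m\}$, and never more than $m$.

Compare $\pi$ with the ranking that starts with the chain in order. Each prefix $k\le M^*$ favors that ranking by at least $(x_k/W)\min\{1,k/m\}$. All later prefixes together favor $\pi$ by at most $m\sum_{k>M^*}w_k\le\epsilon$.

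Take $t=\lfloor m/(4J\epsilon)\rfloor$, so that $N\le t\le M^*/2$. Since $x_k$ is nondecreasing,
$$\mathrm{reg}_{\rm AP}\ge\frac{\mathbb Ex_t}W\sum_{k=t}^{M^*}w_k-\epsilon\ge\frac{\mathbb Ex_t}{2tW}-\epsilon.$$
The hypothesis gives $\mathbb Ex_t\le4\epsilon tW\le N/J$.

*NDCG wants the block first.* Let $\sigma$ show the block and then the chain in order. The sum of discounts over the block is $Z(N)$ under $\sigma$, and at most $Z(x_t)+(N-x_t)D(t)$ under $\pi$. In the block case, $\sigma$ therefore gains at least
$$\Big(1-\frac1J\Big)\frac m{Z(m)}\big(D(N)-D(t)\big).$$
In the chain case, Fact 3.1(ii) with $a=W+1$ shows that $\sigma$ has NDCG at least $1-O(\ln J/\ln m)$.

Now $J=\Theta(\lambda)$, and
$$\ell(t)-\ell(N)\ge\lambda-\ln(8J^3),\qquad\ell(t)\le\ln m+\lambda,\qquad\ell(N)\le\ln m+\ln(2W).$$
Fact 3.1(i) gives $m/Z(m)\ge\ell(m)(1-O(1/\ln m))$. Substitute these bounds into $D(N)-D(t)=(\ell(t)-\ell(N))/(\ell(N)\ell(t))$. Weighting the two cases by $1-\nu$ and $\nu$ proves the claim. □

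Theorem 3.2 with $K=0$, $\eta=1$ and $b=\lceil1/\epsilon\rceil$ matches this bound. So, as $m,\lambda\to\infty$ with $\lambda\le\ln^2m$, the worst-case NDCG regret needed to keep MAP regret at most $e^{-\lambda}$ is exactly
$$(1+o(1))\,\frac\lambda{\lambda+\ln m}.$$
Taking $\lambda=\ln^2m$ gives instances on which every MAP-optimal ranking has NDCG regret $1-o(1)$.

### 4.3 MAP against AUC

**Fact 4.3.** *Let $g=10^6$, $\epsilon>0$ and $4g(12\epsilon+\delta)\le1$. For every $m$, there is an $(m,\delta)$-instance on which $\mathrm{reg}_{\rm AUC}\le\epsilon$ implies $\mathrm{reg}_{\rm AP}\ge\delta/(4g(12\epsilon+\delta))$.*

*Proof.* Put $q=\lceil12\epsilon/\delta\rceil$ and $L=2gq$. Choose $M\ge m$ with $H_{LM}\le M$. Let $n=\lceil M/\delta\rceil$ and $t=qM$. Then $2LM\le n$ and $t\ge6\epsilon n$.

The corpus has a block of $LM$ documents, $L$ disjoint clusters of $M$ documents each, and otherwise only bad documents. With probability $2/3$, $G$ is a uniformly random $M$-subset of the block. Otherwise it is a uniformly random cluster.

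Since $|G|$ is fixed, AUC regret is the sum of the gaps in relevance probability over misordered pairs, divided by $M(n-M)$. A block document is good with probability $2/(3L)$, and a cluster document with probability $1/(3L)$. Let $\pi$ have $s$ cluster documents in its top $gt=LM/2$. Each precedes at least $LM/2$ block documents. So $\mathrm{reg}_{\rm AUC}\ge\mathbb Es/(6n)$, and $\mathbb Es\le t$.

Let $\sigma$ show the clusters one after another. By convexity, $\sigma$ maximizes the cluster case's contribution to every term of (1). For $t\le k\le gt$, its top $k$ contains at least $k-M$ documents in complete clusters, whereas that of $\pi$ contains at most $s$ cluster documents. The advantage of $\sigma$ at prefix $k$ is thus at least $(k-M-s)/(6L)$. In total it is at least
$$\frac1{6L}\Big(\sum_{k=t}^{gt}\frac1{k+1}-\frac{M+\mathbb Es}t\Big)\ge\frac{\ln(g/2)-2}{6L}\ge\frac{11}{6L}.$$

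The $j$th block document of $\pi$ has rank at least $j$. So in the block case the expected AP of $\pi$ is at most
$$\frac1M\sum_{j=1}^{LM}\frac1L\cdot\frac{1+(j-1)/L}j\le\frac{H_{LM}}{LM}+\frac1L\le\frac2L.$$
Hence $\mathrm{reg}_{\rm AP}\ge\frac{11}{6L}-\frac23\cdot\frac2L=\frac1{4gq}$, and $q\le12\epsilon/\delta+1$. □

### 4.4 The complete trade-off

**Theorem 4.4.** *There are absolute constants $0<c<1<C$ with the following property. Let $m\ge C$ and $\delta\le c$, and let all four tolerances lie in $(0,c]$. Consider the inequalities*
$$\epsilon_{\rm AP}\ge\kappa\,h\Big(\frac1{m\,\epsilon_{\rm RR}}\Big),\tag{I}$$
$$\epsilon_{\rm NDCG}\ge\kappa\,\frac{\ln(1/\epsilon_{\rm AP})}{\ln m},\tag{II}$$
$$\epsilon_{\rm AP}\,\epsilon_{\rm AUC}\ge\kappa\,\delta.\tag{III}$$
*If all three hold with $\kappa=C$, the tolerances are achievable by deterministic rankings. If any one fails with $\kappa=c$, they are not achievable, even by random rankings.*

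*Proof.* For sufficiency, run Merge′ on four optimal rankings with
$$K=\lfloor1/\epsilon_{\rm RR}\rfloor,\qquad b=\lceil3/\epsilon_{\rm AP}\rceil,\qquad\eta=\epsilon_{\rm AUC}/2.$$
For $C\ge12$, (I) implies $K\le m$ and (III) implies $\eta\ge\delta$, so Fact 3.3 applies. The RR and AUC tolerances are met by the choice of $K$ and $\eta$. Each of the three terms in the AP bound is at most $\epsilon_{\rm AP}/3$. The NDCG regret is at most $(\ln b+O(1))/\ln m$, which meets its tolerance by (II).

For necessity, suppose the tolerances are achievable.

(I) Apply Fact 4.1 with $K=\lfloor\min\{1/\epsilon_{\rm RR},m\}/20\rfloor$. Since $h$ is concave and bounded, $h(K/m)=\Omega(h(1/(m\epsilon_{\rm RR})))$.

(II) Apply Fact 4.2 with $\lambda=\min\{\ln(1/\epsilon_{\rm AP}),\ln m\}$. For small $c$ and large $C$, it gives $\epsilon_{\rm NDCG}\ge\lambda/(4\ln m)$. Because $\epsilon_{\rm NDCG}<1/4$, the minimum must be $\ln(1/\epsilon_{\rm AP})$.

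(III) Apply Fact 4.3 with $\epsilon=\epsilon_{\rm AUC}$. Since $\epsilon_{\rm AP}<1/(8g)$, we must have $12\epsilon_{\rm AUC}>\delta$. Hence $\epsilon_{\rm AP}\epsilon_{\rm AUC}\ge\delta/(96g)$. □

**Theorem 4.5.** *For $m\ge3$ and $0<\delta\le1/2$,*
$$\mathrm{Price}(m,\delta)=\Theta\Big(\frac{\ln\ln m}{\ln m}+\sqrt\delta\Big).$$
*If $m\to\infty$ and $\delta\le1/\ln^2m$, then $\mathrm{Price}(m,\delta)=(1+o(1))\ln\ln m/\ln m$. Both upper bounds are attained by Merge applied to four optimal rankings. They are also attained by any ranking that maximizes $\mathbb E[\mathrm{RR}+\mathrm{AP}+\mathrm{NDCG}+\mathrm{AUC}]$.*

*Proof.* For Merge, the four regrets sum to at most (2). A maximizer of the sum of the criteria minimizes the sum of the regrets, which are nonnegative, so it obeys the same bound.

Fact 4.2 with $\epsilon=\ln\ln m/\ln m$ gives $\mathrm{Price}\ge(1-o(1))\ln\ln m/\ln m$. Inequality (III) with equal tolerances gives $\mathrm{Price}=\Omega(\sqrt\delta)$. Monotonicity of Price covers $m<C$ and $\delta>c$. □

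### 4.5 Comparison with scoring models

Merge looks at a document's position among its competitors. SVMcombo [1] and McRank [16] instead sort by a function $f$ of each document's own feature vector. We take ties to be broken uniformly at random.

**Theorem 4.6.** *For all $m$, $\delta$ and $\epsilon>0$, there is a distribution of queries with features in $\mathbb R^2$ and $m\le n^+\le\delta n$ such that:*

- *sorting by the first feature gives $\mathrm{AP}\ge1-\epsilon$ on every query;*
- *sorting by the second feature gives $\mathrm{RR}=1$ on every query;*
- *every $f:\mathbb R^2\to\mathbb R$ has $\mathrm{MAP}+\mathrm{MRR}\le1+\epsilon$.*

For large $m$ and small $\delta$, merging these two linear models brings both criteria within about $\epsilon$ of 1. A scoring function does essentially no better than choosing between them.

*Proof.* Choose integers $Q$, then $M\ge m$, then $N$, each sufficiently large. Draw $\alpha,\beta$ independently and uniformly from $\{1,\dots,Q\}$. The query has:

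- $M$ good documents at $(\alpha,0)$ and one at $(0,\beta)$;
- $Q$ bad documents at each $(i,0)$ with $\alpha<i\le Q$;
- $N$ bad documents at each *heavy* point, namely $(i,0)$ for $1\le i<\alpha$ and $(0,j)$ for $1\le j<\beta$;
- enough bad documents at $(0,0)$ to meet the density bound.

The first feature puts at most $Q^2$ bad documents ahead of the $M$ good ones, so $\mathrm{AP}\ge1-h(Q^2/M)-1/(M+1)$. The second feature puts a good document first.

Fix $f$. Suppose some heavy point scores at least $f(\alpha,0)$. Then the $M$ good documents lie after, or at random among, $N$ bad ones. Expected AP is at most $1/(M+1)+o(1)$ as $N\to\infty$.

Suppose instead that all heavy points score less than $f(\alpha,0)$. Exclude two events, each of probability at most $1/Q$:

- $\alpha$ is the least maximizer of $f(\cdot,0)$ on $\{1,\dots,Q\}$;
- $\beta$ is the least $j\ge1$ with $f(0,j)\ge f(\alpha,0)$.

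Outside these events, some $i>\alpha$ has $f(i,0)>f(\alpha,0)>f(0,\beta)$. So $Q$ bad documents precede every good one, and $\mathrm{RR}\le1/(Q+1)$.

Altogether, $\mathrm{MAP}+\mathrm{MRR}\le1+3/Q+1/(M+1)+o(1)$. □

## 5. CONCLUSION

For binary relevance, one ranking can serve AUC, MAP, MRR and NDCG with vanishing worst-case regret exactly when $m\to\infty$ and $\delta\to0$. A fixed merge attains the optimal rate, and three conflicts involving MAP account for the whole trade-off at small tolerances. Summing the criteria, as SVMcombo does, is a sound objective, but the common model must in general look at the whole list.

The rate is slow, and our lower bounds show that this cannot be repaired in the worst case. When queries have few relevant documents, a constant sacrifice remains. We have not determined that constant or run experiments. NDCG with a fixed cutoff is covered only by Theorem 3.4. Finding the exact frontier for small $n^+$ and short cutoffs is the natural next problem.
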